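\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ltwo}{\mathcal{L}^2(X)}

\title{Convergence of the Variational Power Method by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Wen, Dai, Li and Schuurmans for the variational power method. It asserts that a damped, noisy power iteration has mean squared residual $O(\ln t/\sqrt t)$ and approaches the stationary distribution of an ergodic Markov chain. We give a short proof based on one observation: apart from noise, every update after the first is a convex combination of the identity and a single fixed operator. For a chain with a spectral gap, convexity and one telescoping sum then give both assertions at once, without the usual norm identity or non-expansiveness. The same sum gives the residual bound for every non-expansive chain, with or without a gap. In that case our argument is about as long as the standard one. We also identify what convergence survives without a gap.
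\end{abstract}

\section{Introduction}

Many questions about a stochastic system, from the typical length of a queue to the long-run reward of a policy, are questions about the stationary distribution of a Markov chain. When the transition operator $\T$ is known, its fixed point $\mu=\T\mu$ can be sought by power iteration. When only sampled transitions are available, each application of $\T$ carries an error. The variational power method (VPM) of \citet{wen} controls these errors by damping the $k$-th update with the step size $1/\sqrt k$.

The main theorem of that paper \citep[Theorem~2]{wen} concerns an iterate $\mu_R$ drawn at random from the first $t$. It makes two assertions: the residual $\mu_R-\T\mu_R$ has mean square $O(\ln t/\sqrt t)$, and $\mu_R$ converges to $\mu$ if the chain is ergodic. The original proof follows $\|\mu_k-\mu\|^2$ through a Hilbert space identity. It takes $\T$ to be non-expansive, which can fail even on four states, and it infers convergence from the residual bound without further argument.

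This note makes three contributions. First, for chains with a spectral gap, we obtain both assertions from a single use of convexity. Second, we show that the same calculation gives the residual bound in the whole non-expansive setting of the original proof. Finally, we show that without a gap the estimated expectations still converge, although mean-square convergence in norm can fail.

\section{Variational Power Method}\label{sec:vpm}

Let $(X,\Sigma,\nu)$ be a measure space, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $\Ltwo$. Distributions are identified with their densities with respect to $\nu$. The transition operator $\T$ acts boundedly on $\Ltwo$ and has a stationary density $\mu\in\Ltwo$. When $\nu$ is the distribution that generated the data, densities are the correction ratios learned by VPM, so this notation includes the ratio form of the method.

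\subsection{Damped Iteration}

Starting from a fixed $\mu_0\in\Ltwo$, the iteration is
\begin{equation}\label{eq:iteration}
\mu_k=(1-\alpha_k)\mu_{k-1}+\alpha_k(\T\mu_{k-1}+\epsilon_k),
\qquad \alpha_k=1/\sqrt k,
\end{equation}
where $\epsilon_k$ is the sampling error. After $t\ge2$ steps the output is $\mu_R$, where $R$ is independent of the errors and
\begin{equation}\label{eq:R}
\Pr(R=k)=\frac{\alpha_k(1-\alpha_k)}{\sum_{j=1}^t\alpha_j(1-\alpha_j)},
\qquad 1\le k\le t.
\end{equation}

\subsection{Noise and Stability}

\begin{assumption}[unbiased noise]\label{as:noise}
For all $k\ge1$, we have $\E[\epsilon_k\mid\epsilon_1,\dots,\epsilon_{k-1}]=0$ and $\E\|\epsilon_k\|^2\le\sigma^2$.
\end{assumption}

This spells out the noise model of \citet{wen}, who use an unbiased estimate of $\T$ and discard the cross term involving the error. Our $\sigma^2$ is the quantity they write as $\|\epsilon\|_2^2$. Expectations below are over both $R$ and the noise. Section~\ref{sec:examples} shows that neither the centering nor the average over the noise can be omitted.

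Let $H$ be a closed $\T$-invariant subspace of $\Ltwo$ that contains $\mu_0-\mu$ and all the errors. The whole space is always a possible choice. When $\nu$ is finite and the iterates are normalized, the natural choice is the space $H_0$ of functions with integral zero.

\begin{assumption}[stability]\label{as:stable}
At least one of the following holds.
\begin{itemize}
\item[\textup{(N)}] Non-expansiveness: $\|\T f\|\le\|f\|$ for all $f\in H$.
\item[\textup{(G)}] Spectral gap: the spectrum of $\T|_H$ lies in $\{\lambda\in\mathbb C:|\lambda|\le1,\ \lambda\ne1\}$.
\end{itemize}
\end{assumption}

Condition (N) is the one used in the original proof, so Assumption~\ref{as:stable} loses no generality relative to that proof. By Jensen's inequality, (N) holds whenever $\nu$ is stationary. Condition (G) includes the property $|\lambda_2|<1$ that \citet[Section~2.1]{wen} associate with ergodicity, and it also permits periodic chains. It holds on $H_0$ for every finite chain with a unique stationary distribution (Appendix~\ref{app:nogap}).

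\section{Convergence Analysis}\label{sec:analysis}

\begin{theorem}[Informal]\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:stable},
\begin{equation}\label{eq:main}
\E\|\mu_R-\T\mu_R\|^2
\le\frac{C_1}{\sqrt t}\|\mu_0-\mu\|^2+\frac{C_2\ln t}{\sqrt t}\sigma^2 .
\end{equation}
Under \textup{(G)}, a bound of the same form holds for $\E\|\mu_R-\mu\|^2$.
\end{theorem}

Appendix~\ref{app:proof} gives the constants and the full proof. The idea is to freeze the second update,
\[
S=(1-\alpha_2)I+\alpha_2\T,
\]
and to charge an error $f$ for its entire future under $S$:
\[
V(f)=\|f\|^2+\|Sf\|^2+\|S^2f\|^2+\cdots.
\]
Applying $S$ deletes the first term. Every later noiseless update moves only a fraction of the way from $f$ to $Sf$, so by convexity it lowers $V$ by at least that fraction of $\|f\|^2$. The noise at step $k$ adds $O(\sigma^2/k)$ on average. Summing over $k$ bounds the error itself, and hence the residual. Under (N) the series may diverge, and we use $V(f)=5\|f\|^2$ in the same calculation.

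\paragraph{What is simpler.}
To reach both assertions along the original route, one must find a norm in which $\T$ is non-expansive, extract the residual with the identity for $\|(1-\alpha)f+\alpha g\|^2$, and telescope. One must then shift the index, since the identity attaches the $k$-th weight to $\mu_{k-1}$ while \eqref{eq:R} attaches it to $\mu_k$. Last, one must invert $I-\T$ to pass from the residual to the error. Under (G), our proof needs only the definition of $V$, its convexity, and the telescoping sum.

\paragraph{What is not.}
For the residual bound alone under (N), the standard proof already takes only a few lines. We recover that case in full, but we do not claim to shorten it: checking our $V$ amounts to the standard expansion at one step size. The simplification concerns the rate and the convergence in norm taken together.

\paragraph{Convergence without a gap.}
Condition (G) cannot be removed from the second assertion. If (N) holds and (G) fails, some noise satisfying Assumption~\ref{as:noise} keeps $\E\|\mu_R-\mu\|^2$ bounded away from zero (Proposition~\ref{prop:need}). For an ergodic chain satisfying (N), the nonnegative iterates of VPM still converge weakly: the estimate $\int g\,\mu_R\,d\nu$ is consistent for every $g\in\Ltwo$ (Proposition~\ref{prop:weak}).

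\section{Related Work}

The update \eqref{eq:iteration} is a stochastic form of the iteration of \citet{mann} and \citet{kras}. Its usual Hilbert space analysis is presented by \citet{ryu} and followed by \citet{wen}. Residual bounds at a random iterate also appear in \citet[Section~5]{bravo} and \citet[Theorem~2.10]{cortild}. The same short argument is used by \citet[Lemmas~1 and~2]{tamizholi}, who go on to bound the last iterate. These three papers treat nonlinear non-expansive maps. We use linearity, and in return we cover chains that expand the given norm. The weak convergence result of \citet[Theorem~2.13]{cortild} requires square-summable step sizes, so it does not apply to \eqref{eq:iteration}.

Our potential is also classical. The sum of squared norms along an orbit solves the discrete Lyapunov equation, and it is the construction by which \citet{rota} showed that an operator of spectral radius below one is similar to a contraction. Quadratic Lyapunov functions are standard in linear stochastic approximation \citep{srikant}. Closest to our argument is the treatment in \citet[Section~2]{chen}, which likewise rewrites a linear update as a relaxation of one fixed map. That treatment derives a contraction factor, restricts the initial step size, and solves a recursion, obtaining sharper last-iterate bounds. Our point is that Theorem~\ref{thm:main} needs none of these three steps.

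Of the two supplementary results, Proposition~\ref{prop:weak} adapts the density argument in the usual proof of von Neumann's mean ergodic theorem \citep{krengel}. Proposition~\ref{prop:need} injects noise along slowly decaying directions, a device also used for residual lower bounds by \citet[Example~2]{tamizholi}.

\section{Examples}\label{sec:examples}

Three small chains illustrate the roles of the assumptions.

\subsection{An Expanding Chain}

Take four states with counting measure. Send states $1,2$ to state $1$, and states $3,4$ to state $2$. Then $\T(1,1,-1,-1)=(2,-2,0,0)$, so (N) fails even on $H_0$, and the original proof does not apply. Since $\T^2=0$ on $H_0$, condition (G) holds.

\subsection{Biased Noise}

Let a two-state chain jump to a uniformly chosen state, so that $\T=0$ on $H_0$. If every $\epsilon_k$ equals the same nonzero $f\in H_0$, then $\mu_k-\T\mu_k=f$ for all $k\ge1$, and \eqref{eq:main} fails for large $t$. If instead $\epsilon_k=\pm f$ with independent fair signs, the first $t$ steps follow that path with probability $2^{-t}$. Thus \eqref{eq:main} cannot hold path by path with deterministic constants.

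\subsection{An Ergodic Chain without a Gap}

On $\{1,2,\dots\}$, let state $i$ be redrawn from $q_j=2^{-j}$ with probability $1/i$, and kept otherwise. This chain is irreducible, aperiodic, and reversible with respect to $\pi_i=iq_i/2$. Take $\nu=\pi$, so that (N) holds. The function $f=\mathbf 1_{\{i\}}-\pi_i\in H_0$ has norm $\sqrt{\pi_i(1-\pi_i)}$, whereas
\[
(f-\T f)(j)=\frac{\mathbf 1_{\{i\}}(j)-q_i}{j},
\qquad
\|f-\T f\|\le\frac{\sqrt{\pi_i}}{i}+q_i\le\frac{3\sqrt{\pi_i}}{i}.
\]
Letting $i\to\infty$ shows that (G) fails on $H_0$. Both propositions of Appendix~\ref{app:nogap} apply to this chain.

\section{Conclusion}

For a chain with a spectral gap, the rate and the consistency of the damped power iteration follow together from the convexity of one potential. The same calculation recovers the residual bound for all non-expansive chains. Among those chains, the gap is exactly the condition under which every admissible noise sequence gives mean-square convergence to the stationary distribution.

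\appendix
\begin{center}
{\huge Appendix}
\end{center}

\section{Convergence Analysis}\label{app:proof}

Write $A=I-\T$, $S=I-A/\sqrt2$ and $e_k=\mu_k-\mu\in H$. The residual of $\mu_k$ is then $Ae_k$.

\paragraph{Theorem~\ref{thm:main}.}
{\itshape
Let $\mu_k$ and $R$ be given by \eqref{eq:iteration} and \eqref{eq:R}, and suppose Assumption~\ref{as:noise} holds. For $t\ge2$ put
\[
B_t=\frac{8}{\sqrt t}\Bigl(\|\T e_0\|^2+3\sigma^2\ln t\Bigr).
\]
\begin{itemize}
\item[\textup{(a)}] Under \textup{(G)}, the constant $K=\sum_{n\ge0}\|S^n|_H\|^2$ is finite and $\E\|\mu_R-\mu\|^2\le KB_t$. Hence $\mu_R\to\mu$ in mean square, and \eqref{eq:main} holds with $C_1=8K\|A\|^2\|\T\|^2$ and $C_2=24K\|A\|^2$.
\item[\textup{(b)}] Under \textup{(N)}, $\E\|\mu_R-\T\mu_R\|^2\le5B_t$. Hence \eqref{eq:main} holds with $C_1=40$ and $C_2=120$.
\end{itemize}
}

\begin{proof}
Let $V$ be a quadratic form on $H$ such that $0\le V(f)\le K\|f\|^2$ and
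\[
\ell(f):=V(f)-V(Sf)\ge0 .
\]
We show that $\E\,\ell(e_R)\le KB_t$, and then choose $V$.

By \eqref{eq:iteration}, $e_1=\T e_0+\epsilon_1$, and for $k\ge1$,
\[
e_{k+1}=(1-\beta_k)e_k+\beta_kSe_k+\alpha_{k+1}\epsilon_{k+1},
\qquad \beta_k=\sqrt{2/(k+1)}\in[\alpha_k,1].
\]
The noise is conditionally centered, so its cross terms have mean zero. Thus $\E V(e_1)\le K(\|\T e_0\|^2+\sigma^2)$ and, because $V$ is convex,
\[
\E V(e_{k+1})\le\E V(e_k)-\alpha_k\,\E\,\ell(e_k)+\frac{K\sigma^2}{k+1}.
\]
Summing, and using $\sum_{k=1}^{t+1}1/k\le\frac43+\ln t\le3\ln t$, we get
\[
\sum_{k=1}^t\alpha_k\,\E\,\ell(e_k)\le K\bigl(\|\T e_0\|^2+3\sigma^2\ln t\bigr).
\]
The denominator in \eqref{eq:R} has $t-1\ge t/2$ terms that are each at least $1/(4\sqrt t)$. Hence $\Pr(R=k)\le8\alpha_k/\sqrt t$, and $\E\,\ell(e_R)\le KB_t$ follows.

(a) The map $\lambda\mapsto1-\alpha_2+\alpha_2\lambda$ sends every point of the closed unit disc other than $1$ into the open disc. Spectra are compact, so $S|_H$ has spectral radius below one. By the spectral radius formula, its powers decay geometrically, and $K$ is finite. Take $V(f)=\sum_{n\ge0}\|S^nf\|^2$, for which $\ell(f)=\|f\|^2$.

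(b) Take $V(f)=5\|f\|^2$ and $K=5$. Squaring $\|f-Af\|\le\|f\|$ gives $2\langle f,Af\rangle\ge\|Af\|^2$, so
\[
\ell(f)=5\Bigl(\sqrt2\,\langle f,Af\rangle-\tfrac12\|Af\|^2\Bigr)
\ge\tfrac52(\sqrt2-1)\|Af\|^2\ge\|Af\|^2 . \qedhere
\]
\end{proof}

\section{Ergodicity without a Spectral Gap}\label{app:nogap}

This appendix is not used in the proof above. It explains what convergence means when ergodicity is understood only qualitatively, as the condition
\begin{equation}\label{eq:erg}
f\in H\ \text{ and }\ \T f=f\quad\Longrightarrow\quad f=0 .
\end{equation}

For finite $\nu$ and $H=H_0$, this follows from uniqueness of the stationary distribution. Indeed, $\T f=f$ implies $\T f^\pm\ge f^\pm$, and equality holds because $\T$ preserves integrals. A nonzero fixed $f\in H_0$ would therefore give two different stationary densities, proportional to $f^+$ and $f^-$. On a finite state space all eigenvalues of $\T$ lie in the closed unit disc, so this also proves (G).

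For arbitrary $\nu$, suppose that $\T$ is non-expansive on $\Ltwo$, and that the averages $\frac1n\sum_{j<n}\T^jf$ tend to $\mu$ in $\mathcal L^1$ for every probability density $f$. Let $H$ consist of the functions whose averages tend to zero in $\Ltwo$. This space is closed and invariant, and it satisfies \eqref{eq:erg}. The mean ergodic theorem says that such averages converge in norm for every non-expansive linear operator on a Hilbert space \citep{krengel}. Hence $H$ contains every integrable $f\in\Ltwo$ with integral zero, and it is a valid choice for normalized iterates.

\begin{proposition}[Consistency of expectations]\label{prop:weak}
Suppose that Assumption~\ref{as:noise}, \textup{(N)} and \eqref{eq:erg} hold, and that the iterates are nonnegative, as they are in VPM. Then $\E|\langle\mu_R-\mu,g\rangle|\to0$ as $t\to\infty$, for every $g\in\Ltwo$.
\end{proposition}

\begin{proof}
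The means $\E e_k$ follow the noiseless iteration, so $\|\E e_k\|\le\|e_0\|$. Nonnegativity gives $|e_k|\le e_k+2\mu$ pointwise, and therefore
\[
\E|\langle e_R,g\rangle|\le\bigl(\|e_0\|+2\|\mu\|\bigr)\|g\|
\qquad\text{for all }t.
\]
The functions $g$ for which the conclusion holds thus form a closed subspace. It contains $H^\perp$. It also contains the range of $A^*$, by Theorem~\ref{thm:main}(b) and $\langle e_R,A^*h\rangle=\langle Ae_R,h\rangle$. A vector orthogonal to both lies in $H\cap\ker A=\{0\}$, so the subspace is all of $\Ltwo$.
\end{proof}

\begin{proposition}[Necessity of the gap]\label{prop:need}
Suppose that \textup{(N)} holds and \textup{(G)} fails. Then there is $H$-valued noise satisfying Assumption~\ref{as:noise} with $\sigma=1$ such that, starting from $\mu_0=\mu$, we have $\E\|\mu_R-\mu\|^2\ge1/8$ for all $t\ge2$.
\end{proposition}

\begin{proof}
By (N), the spectrum of $\T|_H$ lies in the closed unit disc. It therefore contains $1$ as a boundary point. Boundary points of the spectrum are approximate eigenvalues. Taking real or imaginary parts, we can choose unit vectors $f_j\in H$ with $\|Af_j\|\le1/(2j)$. Put $\epsilon_j=\xi_jf_j$, where the $\xi_j$ are independent fair signs. Then
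\[
\E\|e_k\|^2=\sum_{j=1}^k\frac1j\Bigl\|\prod_{i=j+1}^k(I-\alpha_iA)f_j\Bigr\|^2 .
\]
When $j>k/2$, the product has fewer than $j$ factors. Each is non-expansive on $H$ and moves $f_j$ by at most $1/(2j)$, so the product moves $f_j$ by at most $1/2$. At least $k/2$ terms of the sum are therefore at least $1/(4k)$. This gives $\E\|e_k\|^2\ge1/8$ for every $k\ge1$.
\end{proof}

The noise in Proposition~\ref{prop:need} is admissible in the additive model \eqref{eq:iteration}, for which the original theorem is stated. It need not keep the iterates nonnegative.

\end{document}
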